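# The exact failure exponent of non-adaptive convolution within a deadline when every operation can straggle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convolution of two vectors of length at most $N$ on $P$ processors when every operation can straggle, including those that encode and decode. The schedule is fixed in advance, memory is reliable, and each elementary operation touches at most one of the $M$ input and output cells. Running times are independent and follow, for example, a shifted exponential law or a shifted Weibull law of shape at most one.

We determine the leading coefficient of the best failure exponent over all such strategies. If $Pt/(M\log M)\to\infty$ and $P\le M/\mathrm{polylog}\,M$, the least probability of missing the deadline $t$ is $\exp(-(1+o(1))\kappa Pt/M)$, where $\kappa$ is an explicit constant of the delay law. This is the exponent of merely touching every input and output, so the arithmetic and the coding are asymptotically free. The result holds for exact complex arithmetic, and for bit operations on integers of $\Theta(\log N)$ bits. Assuming a recently announced power-of-logarithm saving for the Fourier transform, we also find the sharp cutoff deadline for complex arithmetic when $P\le M^{1-\Omega(1)}$.

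## I. Introduction

Long convolutions lie at the core of filtering, numerical simulation and large-scale arithmetic, and their results are often needed by a fixed time. Dutta, Cadambe and Grover [1] proposed to judge a parallel convolution strategy by the exponent of its probability of missing a deadline, and showed that coding improves this exponent. Their analysis leaves out the time taken to encode and decode, which they justify when $P(\log P)^2$ is small compared with the logarithm of the vector length. A serial encoder forces some such restriction, because convolution costs only a logarithmic factor more than reading its input.

In this paper, encoding and decoding are done by the straggling processors themselves, and we ask for the best exponent of any fixed schedule. We use independent delays for elementary operations, each of which touches at most one of the $M$ input and output cells. Our contributions are the following.

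1. We show that the optimal exponent is $(1+o(1))\kappa Pt/M$ when $Pt/(M\log M)\to\infty$ and $P\le M/\mathrm{polylog}\,M$ (Theorem 3). Here $\kappa$ is defined by the delay law and is assumed finite. The condition on $t$ is needed, since no strategy has exponent above $(\kappa Pt/M-\ln M)_++1$ (Theorem 1).
2. We give a coded strategy for computations made of a bounded number of batches of identical circuits, subject to size bounds that convolution meets (Theorem 2). Its leading cost is that of one fully protected operation per input or output cell. It protects integer additions, including carries, with constant overhead in bit operations.
3. For complex arithmetic and $P\le M^{1-\Omega(1)}$, we show that failure probability drops from nearly one to nearly zero at $t=M\ln M/(\kappa P)$ (Theorem 4). This is the only result that assumes the faster Fourier transform announced in [2].

The main difficulty is that a value computed reliably is no safer than an input. The operations that read it can be late too. Each layer of full protection therefore costs as much as reading the input, and an optimal strategy can afford only one such layer on the way in and one on the way out.

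Polynomial codes have the best recovery threshold among linear codes for convolution [3], [4], but they rely on a master node. Decentralized coded computing is posed as a problem in [5]. The coded FFT of [6] has no master, though its twiddle multiplications are unprotected. For noisy gates, replication has logarithmic overhead [7], [8], and low-density codes protect linear computations [9], [10]. Spielman [11] protects general parallel computations on encoded inputs with polylogarithmic overhead; see [12] for recent work on adversarial faults. These works do not give the leading coefficient, and the overheads in [7], [8], [11] are too large for deadlines of order $M\log M/P$.

Several of our tools are borrowed. The converse is an erasure version of the sensitivity argument for noisy circuits [13]. Lemma 1 adapts Spielman's computation on tensor Reed–Solomon codes [11]. Lemma 3 uses the standard two-query decoding of the Hadamard code. Lemma 4 combines cascaded expander codes [14], [15] with a number representation familiar from phase estimation [16]. The Appendix is a variant of the resampling method of Harvey and van der Hoeven [17].

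## II. Assumptions and Problem Formulation

We convolve vectors $\boldsymbol a$ and $\boldsymbol x$ of lengths $N=N_1\ge N_2$. A memory cell holds one symbol or is blank, written $\bot$. The input and output cells are called *terminals*, and the others are *work cells*. Initially all cells except the inputs are blank. Let $M$ be the number of terminals, and put $h=\ln M$.

An *operation* reads at most two cells and writes one. A result $\bot$ writes nothing. Each work cell is written by a single operation. An output cell may be written by several, and it keeps the first symbol that it receives.

**Scenario 1 (bit operations):** Symbols are bits, and an operation is any function on $\{0,1,\bot\}$. The entries of the vectors are nonnegative integers of $b=\Theta(\log N)$ bits. Each output entry occupies $2b+\lceil\log_2N_2\rceil$ cells, so $M=\Theta(N\log N)$.

**Scenario 2 (complex arithmetic):** Symbols are complex numbers, so $M=2(N_1+N_2)-1$. An operation adds, subtracts or multiplies, with constants allowed, and returns $\bot$ if an operand is blank. There are also three control operations:

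- $\mathrm{present}(y)$ is $0$ if $y$ is blank and $1$ otherwise;
- $\mathrm{value}(y)$ is $0$ if $y$ is blank and $y$ otherwise;
- $\mathrm{pass}(y,z)$ is $y$ if $z=1$ and $\bot$ otherwise.

**Assumption 1:** At most one of the cells that an operation reads or writes is a terminal.

**Assumption 2:** Every attempt at an operation takes an independent random time, which exceeds $\tau$ with probability $e^{-\Lambda(\tau)}$. We assume that
$$\kappa=\sup_{\tau>0}\Lambda(\tau)/\tau$$
is positive and finite. The shifted Weibull law of [1] has $\Lambda(\tau)=(\mu(\tau/C-1))^\alpha$ for $\tau\ge C$. This gives
$$\kappa=\frac{\mu}{C}\quad(\alpha=1),\qquad \kappa=\frac{\mu^\alpha\alpha^\alpha(1-\alpha)^{1-\alpha}}{C}\quad(0<\alpha<1).$$
In [1] a delay is drawn once for a processor's whole task. Here it is drawn for each attempt, so the exponents of the two papers are not directly comparable.

### Problem Formulation

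A *strategy* is an acyclic collection of operations together with a schedule, both fixed in advance. Each operation receives one or more attempts, and each attempt receives a slot in $[0,t]$ on one of the $P$ processors. Slots on the same processor are disjoint. The slots of an operation start after all slots of the operations that write its operands have ended.

An attempt that overruns its slot is abandoned. An operation is *late* if all its attempts are abandoned, and it then writes nothing. The strategy *fails* if, with the realized set of late operations, the output is incomplete or wrong for some input. Let $P^f_*(t)$ be the infimum of the failure probability over all strategies. We measure the deadline by
$$E=\kappa Pt/M.$$

## III. The Replication Strategy and a Bound for All Strategies

**Theorem 1.** *In both scenarios, $P^f_*(t)\ge1-\exp(-Me^{-E})$. In particular,*
$$-\ln P^f_*(t)\le(E-h)_++1.$$

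*Proof.* Let $T_j$ be the total length of the slots of the operations that touch terminal $j$. By Assumption 1, these sets of slots are disjoint, so $\sum_jT_j\le Pt$. The events that every attempt touching terminal $j$ is abandoned are independent, and have probabilities at least $e^{-\kappa T_j}$.

Each of these events causes failure. Either an output stays blank, or an input on which the convolution depends is never read. By convexity, the probability that none occurs is at most
$$\exp\Big(-\sum_je^{-\kappa T_j}\Big)\le\exp(-Me^{-E}).$$
The second claim follows from $1-e^{-z}\ge\frac12\min\{1,z\}$. ∎

A *replication strategy* takes an ordinary circuit of $S$ operations, all of which are needed, and gives each several attempts. The same proof bounds its exponent by $\kappa Pt/S$. For the usual FFT, this is smaller than $E$ by a factor of order $\log M$.

**Comment:** Without Assumption 1, some terminal has $T_j\le3Pt/M$, so the exponent is still at most $3E$. If failure is measured for the worst single input, the lower bound $\frac12e^{-E}$ follows by comparing two inputs that differ in one cell.

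## IV. The Coded Strategy

We postpone scheduling to Section V and work with *weighted circuits*. Each operation has a weight $\rho\ge1$ and is late, independently, with probability $e^{-\rho}$. The *cost* is the total weight. An event is *increasing* if it persists when more operations are late. The circuit has *risk* at most $\delta$ if it is correct on all inputs outside an increasing event of probability at most $\delta$. All the exceptional events below are increasing.

A *guarded circuit* first applies $\mathrm{present}$ and $\mathrm{value}$ to the cells that it reads. All its later operations return $\bot$ whenever an operand is blank. It can therefore handle blank inputs in any way we specify, and lateness inside it can blank an output but cannot otherwise change it.

Throughout this section, $\gamma\in(0,1/2)$ and $A>1$ are fixed and $M$ is large. The target exponent $\lambda$ satisfies $h\le\lambda\le Ah$. Implied constants may depend on $\gamma$ and $A$ unless they are called absolute. In Scenario 1, sums of bits are taken modulo two.

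### A. Computing on coded lanes

We first evaluate one circuit on $G$ sets of data, called *lanes*, whose values are stored together in coded form.

An *export channel* of width $\ell$ copies $\ell$ values from each lane into work cells. An *import channel* gives each lane the contents of $\ell$ work cells, as pairs $(\mathrm{present},\mathrm{value})$. A channel has *exponent* $\rho$ if it has the following two properties.

- Whatever arrives is correct or blank, and everything arrives unless the channel *fails*.
- Failure is an increasing event of probability at most $e^{-\rho}$ that depends only on the channel's own operations.

Gates evaluated in the lanes are not among a channel's own operations, though we include their cost. All guarantees for channels are understood to hold outside the exceptional event in part (a) below.

**Lemma 1.** *There are $G=O(h^2)$ and $u=O(h^{\gamma/2})$ with the following properties.*

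*(a) A circuit of $s$ gates can be evaluated in $G$ lanes at cost $O(u)$ per gate and lane, outside an event of probability $O(se^{-\lambda})$.*

*(b) For every $\rho\ge1$, there are import and export channels of width one and exponent $\rho$. They use $O(u)$ operations and cost $O(u\rho)$ per lane.*

*Proof.* Let $m\ge2$ be a constant, chosen below, and let $q$ be the least power of two with $q^{m-1}\ge\lambda$. Let $\mathcal X$ be the field $\mathbb F_q$ in Scenario 1, and a set of $q$ complex numbers in Scenario 2. Fix $\mathcal Y\subset\mathcal X$ of size $q/4$. The lanes are the $G=(q/4)^m$ points of $\mathcal Y^m$.

One value in every lane determines a polynomial of degree less than $q/4$ in each of $m$ variables. We store its evaluations on $\mathcal X^m$ and call them a *block*. A field element with a blank bit counts as blank. A block is *sound* if its present entries are correct and at most a fraction $4^{-m-1}$ are blank.

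*(a)* It suffices to add, subtract and multiply sound blocks or constants. We combine the operands entrywise, which gives individual degrees less than $q/2$. We then make $m$ passes. In pass $i$, each line parallel to axis $i$ is handled by its own guarded circuit. If at most $q/2$ entries of the line are blank, this circuit interpolates them, and outputs the evaluations of the polynomial of degree less than $q/4$ that has the same values on $\mathcal Y$. Otherwise it outputs blanks. The entrywise combination is done inside the circuits of the first pass.

The passes reduce the degrees one variable at a time and preserve the values on $\mathcal Y^m$. Every entry that they output is correct or blank.

If the entries $y_i$ at the points $z_i$ have presence flags $f_i$, the interpolant is
$$\sum_if_iy_i\prod_{j\ne i}\Big(1-f_j+f_j\frac{z-z_j}{z_i-z_j}\Big).$$
A line circuit thus has at most $u=q^c$ operations, for an absolute constant $c\ge1$. Choose $m$ so that $c/(m-1)\le\gamma/2$, and give each operation weight $q$. The cost per lane is $O(u)$.

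Put $\phi=4^{-2m-1}$. In a given pass, the probability that more than a fraction $\phi$ of the lines contain a late operation is at most
$$2^{q^{m-1}}(q^ce^{-q})^{\phi q^{m-1}}\le e^{-q^{m-1}}\le e^{-\lambda}.$$
Suppose that this happens in no pass. We track old and new blanks separately.

Let $O_0$ be the blank set of the combined operands, and let $Z_0$ be empty. Let $O_i$ be the union of the lines of pass $i$ that contain more than $q/4$ points of $O_{i-1}$. Define $Z_i$ from $Z_{i-1}$ in the same way, and add to it the lines with a late operation. By induction, the blanks after pass $i$ lie in $O_i\cup Z_i$.

We have $|O_i|\le4|O_{i-1}|$, so $|O_m|\le q^m/2$. Also by induction, membership in $O_i$ does not depend on the first $i$ coordinates. Hence $O_m$ is empty. Finally, $|Z_i|\le4|Z_{i-1}|+\phi q^m$, so $|Z_m|\le4^{-m-1}q^m$. The resulting block is sound.

*(b)* To export, run the $m$ passes on the block with weights $\rho+q$, and keep the entries on $\mathcal Y^m$. There are fewer than $e^q$ operations, so some operation is late with probability at most $e^{-\rho}$. If none is late, no blank remains.

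To import, a guarded circuit encodes the presence flags and the values as two blocks, one axis at a time. A second guarded circuit writes $1$ to a flag cell if all outputs of the first are present. Both use weights $\rho+q$, and the channel fails if one of their operations is late.

Now apply an identity gate, as in (a), to each block. Its first pass replaces every line by zeros unless the flag cell holds $1$. All lines read the same cell. They therefore receive either the two correct blocks or two zero blocks, and zero blocks report a blank to every lane. ∎

### B. Moving data at constant overhead

The factor $u$ in Lemma 1(b) is too large for our purpose. We remove it by a recursion that halves the required exponent while enlarging the data by only $4/3$.

**Lemma 2.** *For every $\rho\ge1$, there are import and export channels of width $h^{O(1)}$ and exponent $\rho$. They use $O(h^\gamma)$ operations and cost $O(\rho+h^\gamma)$ per symbol moved.*

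*Proof.* To build a channel of width $3\ell$ and exponent $\rho$, split the data into three arrays and form their entrywise sum. Send the four arrays through separate channels of width $\ell$ and exponent $\rho/2+2$. At each position, any three received symbols determine the data.

For export, the sums are formed in the lanes and the repair is done by guarded circuits. For import, the sums are formed in work cells, with a blank summand giving a blank sum, and the repair is done in the lanes. The new operations outside the lanes have weight $\rho+q$, and there are $h^{O(1)}\le e^q/2$ of them.

The channel fails if a new operation is late or two subchannels fail. This has probability at most
$$\tfrac12e^{-\rho}+6e^{-\rho-4}\le e^{-\rho}.$$
No wrong symbol is ever delivered. For import, delivery of everything also requires that no source cell be blank. We remove this condition once, at the top of the recursion. Each source cell is replaced by its pair $(\mathrm{present},\mathrm{value})$ using weights $\rho+q$, and the two resulting arrays are imported with exponent $\rho+2$. Lateness in this replacement counts as failure.

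Use $I=\lceil\log_{3/2}u\rceil$ levels of recursion, with Lemma 1(b) at the bottom. At level $i$ there are $O((4/3)^i)$ symbols per original symbol, and the exponent is $\rho2^{-i}+O(1)$. The cost per original symbol is therefore
$$\sum_{i<I}(4/3)^i\,O(\rho2^{-i}+u)+(4/3)^I\,O\big(u(\rho2^{-I}+1)\big)=O(\rho+u^2).$$
The number of operations per symbol is $O((4/3)^Iu)=O(u^2)$. ∎

### C. Reading the input and writing the output

Fix an integer $g$, and put $D=2^{g-1}$ and $\rho=\lambda/D$. Outside the lanes, a *group* of symbols $z_1,\dots,z_g$ is stored as its $2D$ subset sums
$$y_S=\sum_{i\in S}z_i,\qquad S\subseteq\{1,\dots,g\}.$$
For each $i$, these form $D$ disjoint pairs $(y_S,y_{S\cup\{i\}})$ with $i\notin S$, and each pair determines $z_i$. The group can thus be recovered whenever fewer than $D$ sums are blank.

**Lemma 3.** *A group can be passed from input cells, constants or a lane to a lane or to output cells, outside an event of probability $O_g(e^{-\lambda})$. The cost is $\lambda$ per terminal involved, plus $O(\lambda/g)+O_g(h^\gamma)$ per symbol when the channels are filled to their width. The constant in $O(\lambda/g)$ does not depend on $g$.*

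*Proof.* For a group of inputs, compute every $y_S$ by its own chain of operations of weight $\rho$. Each operation adds one input to a running sum, and a blank running sum stays blank. This respects Assumption 1. Each input is read $D$ times, at a total cost of $\lambda$. A constant sum is written by one operation of weight $\rho$.

For a group held in a lane, compute the sums in that lane and export them by Lemma 2 with exponent $\rho$. To deliver a group to a lane, import the sums with exponent $\rho$ and decode them there. Each channel carries sums from many groups, all with the same index $S$.

The sums of one group therefore use disjoint chains and channels. Each can be lost only on an event of probability at most $(g+2)e^{-\rho}$, and these events are independent. At least $D$ of them occur with probability at most
$$2^{2D}\big((g+2)e^{-\rho}\big)^D=O_g(e^{-\lambda}).$$

To write $z_i$ to an output cell, use $D$ operations of weight $\rho$, one for each pair. Each writes the difference of its pair if both members are present. They cost $\lambda$ in total, and all of them are unsuccessful with probability at most $((2g+1)e^{-\rho})^D=O_g(e^{-\lambda})$.

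The remaining cost per symbol is $(2D/g)\,O(\rho+h^\gamma)+O_g(u)$. Since $D\rho=\lambda$, this is the stated bound. ∎

### D. Additions at constant overhead

The lanes have overhead $u$, which is too much for the butterflies of an FFT. We protect these by a separate code. In Scenario 1 a code on whole integers is not enough, because at constant weight almost every long addition contains a late bit operation. We instead represent an integer by many short homomorphic images.

An *additive circuit* in Scenario 1 adds and subtracts integers modulo $2^v$, where $v=O(h)$. Its *size* is $v$ times its number of additions and subtractions. In Scenario 2, an additive circuit is a linear circuit, and its size is its number of gates.

**Lemma 4.** *Consider at least $h^5$ copies of an additive circuit, of total size $S_+=O(Mh)$, with $O(M)$ input and output symbols in all. They can be evaluated, from inputs in the lanes to outputs in the lanes, at cost*
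$$c_1S_++O(Mh^\gamma\log h)$$
*outside an event of probability $Mh^{O(1)}e^{-\lambda}$. The constant $c_1$ is absolute.*

*Proof.* We first treat Scenario 1.

*The code.* There are absolute constants $\Delta\ge8$ and $\eta>0$ such that, for all large even $k$, some simple bipartite graph has the following properties [14], [18]. It has $k$ left vertices of degree $\Delta$ and $k/2$ right vertices of degree $2\Delta$. Every left set $Z$ with $|Z|\le\eta k$ has at least $\frac{31}{32}\Delta|Z|$ neighbors.

Fix a power of two $B>16\Delta$, and work modulo $B^w$ with $w=\lceil v/\log_2B\rceil$. Put $L=\lceil\log_2\lambda\rceil$, $k=4^L$ and $k_j=k/2^j$, so that $k_L\ge\lambda$. Divide the copies into sets of $k$, and place each set within one lane. Since $Gk=O(h^4)$, padding at most doubles the number of copies.

For one wire of the additive circuit, level $0$ of the codeword consists of its $k$ values in a set. For $j<L$, level $j+1$ consists of the $k_{j+1}$ neighbor sums of level $j$ in a graph as above. This encoding is linear and has circuit size $O(kw)$.

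*The representation.* For $z$ modulo $B^w$ and $0\le i\le w$, define the phase
$$\varphi_i(z)=z/B^i\in\mathbb R/\mathbb Z.$$
Each $\varphi_i$ is additive, $B\varphi_i=\varphi_{i-1}$, and $\varphi_0=0$. Put $\sigma=B^{-2}$. For every entry of the codeword and every *column* $i=1,\dots,w$, we store either a blank or a multiple of $\sigma$ within $\sigma$ of the phase. This takes a constant number of bits. Initially, two consecutive base-$B$ digits provide it.

Call a stored codeword *$\zeta$-sparse* if level $L$ has no blanks and each column of each level $j<L$ has at most $\zeta k_j$ blanks.

*Refreshing.* Suppose that a codeword is $\zeta$-sparse with $\zeta\le\eta$, and that its phases are accurate only to $2\sigma$. We make it $\zeta/4$-sparse and accurate to $\sigma$ in two local steps.

First, fill each blank from a neighboring sum in the next level, provided that this sum and its other summands are present in the same column. All values are now accurate to $4\Delta\sigma$.

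To count the remaining blanks, let $Z$ be the blank set in one column of level $j$. By expansion, at most $\Delta|Z|/16$ of its edges end at vertices with two or more neighbors in $Z$. At most $\zeta k_j/2$ of its other edges end at blank sums. A blank remains only if all its $\Delta$ edges are of these two kinds. So at most
$$\frac{\zeta k_j}{16}+\frac{\zeta k_j}{2\Delta}\le\frac{\zeta k_j}{8}$$
blanks remain.

Second, let $y$ and $y'$ be the values of an entry in columns $i$ and $i-1$ after the first step, with $y'=0$ if $i=1$. If either is blank, output a blank. Otherwise take the solution of $Bz=y'$ in $\mathbb R/\mathbb Z$ that is nearest to $y$, and round it to a multiple of $\sigma$.

The solutions are spaced $1/B$ apart, and one lies within $4\Delta\sigma/B$ of the true phase. That one is chosen, because $8\Delta\sigma<1/(2B)$. The final error is at most $4\Delta\sigma/B+\sigma/2\le\sigma$. The bound on the number of blanks at most doubles, as required.

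*An addition.* We keep all codewords $\eta/2$-sparse. The entrywise sum or difference of two is $\eta$-sparse, and refreshing makes it $\eta/4$-sparse. Each new phase depends on a constant number of old ones, and we compute it by its own guarded circuit of constant size.

At levels $j<L$, use a large absolute weight $\rho_0$. In a given column, more than $\eta k_j/4$ of these circuits contain a late operation with probability at most
$$2^{k_j}\big(O(e^{-\rho_0})\big)^{\eta k_j/4}\le e^{-k_j}\le e^{-\lambda}.\tag{1}$$
At level $L$, use weight $\lambda$ and count any lateness as exceptional. Outside these events, the result is again $\eta/2$-sparse. The $k$ additions cost $O(w(k+k_L\lambda))=O(wk)$, with an absolute constant.

*Leaving and entering the lanes.* Encode in the lanes, and export each bit of a codeword through its own channel from Lemma 1(b). Use a large constant exponent below level $L$, and exponent $\lambda$ at level $L$. By the estimate (1), the stored codewords are $\eta/2$-sparse. Level $L$ is at most a fraction $1/\lambda$ of the data, so the total cost is $O(Mu)$.

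Import the results in the same way, obtaining $\eta$-sparse codewords. In the lanes, $O(\log k)$ refreshes remove all blanks. The base-$B$ digits $d_0,d_1,\dots$ are then recovered in order. Indeed, if $y$ is the phase stored in column $i$, then $B(y-d_{i-2}B^{-2})$ is within $2/B$ of $d_{i-1}$ modulo $B$, where $d_{-1}=0$. This decoding costs $O(Mu\log h)$. A union bound completes the proof in Scenario 1.

In Scenario 2, use the same code over $\mathbb C$ with a single column of exact values, and omit the second refreshing step. Multiplication by a constant is done entrywise and followed by a refresh. ∎

### E. Total cost of the coded strategy

**Definition.** A *staged form* of a computation with $M$ terminals is a circuit for it, made of a bounded number of stages, with the following properties.

1. Each stage consists of at least $h^5$ disjoint copies of one circuit, and has $O(M)$ input and output symbols.
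2. The inputs and outputs of the copies are divided, in the same way in every copy, into *words* of at least $\sqrt h$ symbols.
3. Each input word of a stage is a constant, an output word of an earlier stage, or a word made of input cells and zeros. Each input cell occurs once among words of the last kind. The results are among the outputs of the last stage.
4. Each stage is *general* or *additive*. General stages have total size $O(Mh^{1-\beta})$ for a fixed $\beta\in(0,1)$. Additive stages consist of additive circuits, of total size $S_+=O(Mh)$.

**Theorem 2.** *Suppose that a computation has a staged form of depth $H$. Fix $\epsilon>0$ and $A>1$. For all large $M$ and all $\lambda\in[h,Ah]$, it has a weighted circuit satisfying Assumption 1 with*
$$\text{cost}\le(1+\epsilon)M\lambda+c_1S_+,\qquad\text{risk}\le Mh^{O(1)}e^{-\lambda}.$$
*This circuit has $O(S_+)+o(Mh)$ operations. Its depth is at most $Hh^{O(1)}$, with an absolute exponent.*

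*Proof.* Take $\gamma=\beta/2$. Distribute the copies in each stage evenly over the lanes, adding dummy copies if needed. Evaluate general stages by Lemma 1 and additive stages by Lemma 4. This costs $c_1S_++o(Mh)$.

Pad each word with zeros, split it into groups of $g$ symbols, and move the groups by Lemma 3. Filling incomplete channels costs only $h^{O(1)}$. The movement of data therefore costs
$$M\lambda+O(M\lambda/g)+O_g(Mh^\gamma),$$
and it uses $O_g(Mh^\gamma)$ operations. Choosing $g$ large in terms of $\epsilon$ gives the cost bound. The risk bound is a union bound over the exceptional events of the lemmas.

A gate in the lanes has depth $O(u)$. A channel has depth $O(u\log h)$. The encoders and decoders of Lemma 4 have depth $O(h\log h)$ before they are placed in the lanes. This gives the depth bound. ∎

**Lemma 5.** *In both scenarios, convolution has a staged form of depth $h^{O(1)}$, with an absolute exponent.*

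*Proof.* Scenario 1 is treated in the Appendix. For Scenario 2, pad the vectors to a power-of-two length in $[2N,4N)$. View them as arrays with a fixed number $n_0\ge3$ of axes, whose lengths are nearly equal powers of two.

By the Cooley–Tukey factorization, the convolution consists of $O(n_0)$ steps. Each step is a Fourier transform along one axis, or an entrywise product with an array of constants or data. The transforms are additive stages of size $O(Mh)$. The products are general stages of size $O(M)$.

Index the copies of a stage by one axis that it does not transform. As words, use the lines along an axis that indexes the copies of neither the producing stage nor the consuming stage. Such an axis exists because $n_0\ge3$. ∎

## V. Asymptotic Analysis of the Optimal Exponent

We now turn weights into attempts.

**Lemma 6.** *For every $\epsilon>0$ there is a slot length $\tau_\epsilon$ with the following property. Suppose that a weighted circuit has cost $W$, risk at most $\delta$, $K$ operations and depth $H'$. Then, for every integer $r\ge1$, there is a strategy with failure probability at most $\delta^r$ and duration at most*
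$$(1+\epsilon)\frac{rW}{\kappa P}+\tau_\epsilon\Big(\frac KP+H'\Big).\tag{2}$$

*Proof.* Choose $\tau_\epsilon$ with $\Lambda(\tau_\epsilon)\ge\kappa\tau_\epsilon/(1+\epsilon)$. Give an operation of weight $\rho$ exactly $\lceil r\rho/\Lambda(\tau_\epsilon)\rceil$ attempts of this length. Schedule the circuit layer by layer, $P$ attempts at a time. This gives (2).

The operation is now late with probability at most $e^{-r\rho}$. The late set can thus be coupled to lie within the intersection of $r$ independent late sets of the weighted circuit. The exceptional event is increasing, so it can contain the new late set only if it contains all $r$ of these sets. ∎

**Theorem 3.** *There is an absolute constant $c_0$ such that the following holds in both scenarios, under Assumptions 1 and 2. For every $\epsilon>0$ there is $C_\epsilon$ such that, for all large $M$, all $P\le M/h^{c_0}$ and all $t\ge C_\epsilon Mh/P$,*
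$$(1-\epsilon)\frac{\kappa Pt}{M}\le-\ln P^f_*(t)\le\frac{\kappa Pt}{M}.$$

*Proof.* The upper bound follows from Theorem 1.

For the lower bound, apply Theorem 2 to the staged form of Lemma 5, with $\lambda=Ah$. The constant $c_1$ is absolute and $S_+=O(Mh)$. So we can fix $A$ large enough that, for large $M$,
$$W\le(1+2\epsilon)M\lambda,\qquad\delta\le e^{-(1-\epsilon)\lambda}.$$

All weights are at least one, so $K\le W$. Choose $c_0$ so that the depth is at most $h^{c_0}$. Then $H'\le M/P$. For all $r$ above a constant depending on $\epsilon$ and the delay law, the duration (2) is therefore at most
$$(1+O(\epsilon))\,\frac{rM\lambda}{\kappa P}.$$
Take the largest $r$ for which this bound is at most $t$. If $C_\epsilon$ is large, then $r$ exceeds that constant and also $1/\epsilon$. Hence $r\lambda\ge(1-O(\epsilon))E$, and the failure probability is at most $e^{-(1-O(\epsilon))E}$. Rescaling $\epsilon$ completes the proof. ∎

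**Comparison with replication:** For two complex vectors of length $N$ and shifted exponential delays, the optimal exponent in this range is $(1+o(1))\mu Pt/(4CN)$ as $Pt/(N\log N)\to\infty$. Replication of the usual FFT achieves only $O(\mu Pt/(CN\log N))$.

The term $c_1S_+$ is the only obstacle to an exact answer for deadlines of order $Mh/P$. It disappears under the following hypothesis.

**Hypothesis F:** For some $\beta>0$, the Fourier transform of every power-of-two length $n$ has a linear circuit over $\mathbb C$ of size $O(n(\log n)^{1-\beta})$.

The preprint [2] announces an exact algorithm with this operation count for $\beta=10^{-13}$. We have not verified that result, and keep it as an explicit hypothesis.

**Theorem 4.** *Consider Scenario 2 under Assumptions 1 and 2 and Hypothesis F. Let $P\le M^{1-\nu}$ for a fixed $\nu>0$. Then, as $M\to\infty$ and uniformly in $t$,*
$$-\ln P^f_*(t)=(E-h)_++o(E+h).$$
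*Put $t_*=M\ln M/(\kappa P)$. For each fixed $\epsilon\in(0,1)$, the probability $P^f_*(t)$ tends to $1$ at $t=(1-\epsilon)t_*$ and to $0$ at $t=(1+\epsilon)t_*$.*

*Proof.* Theorem 1 gives the upper bound on the exponent and the limit $1$.

In Lemma 5, take $n_0\ge\max\{3,2/\nu\}$ and use the circuits of Hypothesis F along each axis. Every stage is now general, so $S_+=0$. The depth of an axis transform is at most its size, so $H=O(M^{1/n_0}h)$. The second term of (2) is therefore $o(Mh/P)$.

Fix a small $\epsilon$, and put $A=1/\epsilon$ and $E'=E/(1+\epsilon)^3$. Any choice of $\lambda\in[h,Ah]$ and $r$ with $r\lambda=E'$ meets the deadline for large $M$. There are three cases.

- If $E'<h$, the trivial exponent $0$ is within $O(\epsilon h)$ of $(E-h)_+$.
- If $h\le E'\le Ah$, take $r=1$. The exponent is at least $E'-h-O(\log h)$.
- If $E'>Ah$, take $r=\lceil E'/(Ah)\rceil$. Then $\lambda\ge Ah/2$, and the exponent is at least $r(\lambda-2h)\ge(1-4\epsilon)E'$.

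Since $\epsilon$ is arbitrary, the formula follows. It implies the limit $0$. ∎

## VI. Discussion

For fixed schedules with independent delays, the best leading coefficient of the failure exponent of convolution is set by the number of inputs and outputs alone. No reliable master is needed to attain it, and the number of processors may be nearly linear in the input size.

The construction is asymptotic, its constants are large, and its graphs and coefficients are precomputed. Scenario 2 does not account for rounding, while Scenario 1 does. We do not treat Weibull shapes $\alpha>1$, for which $\kappa$ is infinite. Nor do we treat adaptive schedules, delays that persist on a processor, or operations that return wrong values.

## Appendix: A Staged Form for Integer Convolution

We prove Lemma 5 in Scenario 1, where $M=\Theta(Nh)$. As in [17], we pass to a multidimensional convolution and resample it to power-of-two lengths. The Fourier transforms then become Nussbaumer's polynomial transforms [20], which need only additions. We let the dimension grow with $N$, so that no recursion is needed.

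We use the fact that $n$-bit multiplication has Boolean circuits of size $O(n\log n\log\log n)$ and depth $O(\log n)$ [19].

*Parameters.* Put $d=2\lceil h^{1/10}\rceil$ and $\theta=1/(4d)$. Let $T$ be the largest power of two with $T^{d+1}\le N$, so that $\log T=\Theta(h^{9/10})$.

Since $(d+1)!\le\theta T$, the interval $[(1-2\theta)T,(1-\theta)T]$ contains $d$ consecutive terms $s_1,\dots,s_d$ of the progression $1+d!\,\mathbb Z$. They are odd. They are also pairwise coprime, since a common prime factor of two of them would divide $d!$. Their product $Q$ lies in $[T^d/2,T^d]$.

Let $r$ be the least power of two with $rQ\ge2N$. Then
$$2T\le r\le2^{d+4}T,\qquad rT^d\le8N.$$

Let $R=\mathbb Z[y]/(y^r+1)$. The desired convolution is a product in $\mathbb Z[z]/(z^{rQ}+1)$. Substituting $z=yz_1\cdots z_d$ identifies this ring with
$$R[z_1,\dots,z_d]/(z_1^{s_1}-1,\dots,z_d^{s_d}-1).$$
By the Chinese remainder theorem, the identification is a signed permutation of the coefficients. It remains to compute a cyclic convolution of shape $s_1\times\dots\times s_d$ over $R$.

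*Resampling one axis.* Fix $s=s_i$ and write $e(x)=e^{2\pi\mathrm ix}$. Let $J=\Theta(h)$ be an integer, chosen below, and put $\vartheta=\theta/6$. Let $\psi$ be the $J$-fold convolution of the uniform density on $[-\vartheta/J,\vartheta/J]$. Define
$$\Psi=\mathbf 1_{[-1/2-2\vartheta,\,1/2+2\vartheta]}*\psi,\qquad\Phi=\mathbf 1_{[-1/2,\,1/2]}*\psi.$$
Then $\Psi=1$ on the support of $\Phi$, and $\sum_{n\in\mathbb Z}\Phi(\xi+n)=1$ for all $\xi$. Also $\Psi(n/s)=0$ for $|n|\ge T/2$.

For a vector $f$ of length $\ell$, write $\hat f(n)=\sum_jf_je(-nj/\ell)$. Define real linear maps $U:\mathbb R^s\to\mathbb R^T$ and $V:\mathbb R^T\to\mathbb R^s$ by
$$(Uf)_j=\frac1T\sum_{n\in\mathbb Z}\Psi(n/s)\hat f(n)e(nj/T),\qquad(Vf)_l=\frac1s\sum_{n\in\mathbb Z}\Phi(n/s)\hat f(n)e(nl/s).$$
Whenever $\Phi(n/s)\ne0$, we have $\widehat{Uf}(n)=\hat f(n)$. Summing $\Phi(n/s)$ over each residue class modulo $s$ now gives
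$$V(Uf*Uf')=f*f',\tag{3}$$
where both convolutions are cyclic. By bilinearity, (3) extends to tensor products over the $d$ axes and to coefficients in $R\otimes\mathbb R$.

*Applying $U$ and $V$.* Let $K_\Psi$ and $K_\Phi$ be the inverse Fourier transforms of $\Psi$ and $\Phi$. Extend vectors periodically. Poisson summation gives
$$(Uf)_j=\frac sT\sum_{l\in\mathbb Z}K_\Psi(js/T-l)f_l,\qquad(Vf)_l=\sum_{j\in\mathbb Z}K_\Phi(l-js/T)f_j.$$
Put $X=\lceil J/\vartheta\rceil=O(dh)$. The transform of $\psi$ is a $J$th power of a sinc function, so both kernels are bounded at $x$ by
$$2\min\{1,(X/(6|x|))^J\}.$$
In particular, $U$ and $V$ have norm $O(X)$ in $\ell^\infty$.

Consider $X$ consecutive outputs of $U$. Keep only the $O(X)$ inputs whose positions are within distance $X$ of one of these outputs. All remaining kernel arguments have absolute value at most $2X$. On that range, replace the kernel by its periodization
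$$\sum_{n\in\mathbb Z}K_\Psi(x+4Xn)=\frac1{4X}\sum_{|n|\le4X}\Psi\Big(\frac n{4X}\Big)e\Big(\frac{nx}{4X}\Big).$$
Together, these two changes alter $U$ by $O(X6^{-J})$ in norm.

The resulting block is a diagonal matrix between two matrices of size $O(X)$ with entries of the form $e(\xi nj)$. By Bluestein's identity $2nj=n^2+j^2-(j-n)^2$, each of these two matrices is a Toeplitz matrix between diagonal matrices. The block can therefore be applied by FFTs in $O(X\log X)$ arithmetic operations and depth $O(\log X)$, using constants of modulus at most one. The same argument applies to $V$.

Applying either map along all $d$ axes thus takes $O(T^dd\log h)$ arithmetic operations, with arithmetic depth $O(d\log h)=o(h)$.

*Precision.* Use fixed-point arithmetic with $p=\Theta(h)$ fractional bits, and take real parts after resampling. The resampling circuits have arithmetic depth $o(h)$, so they amplify magnitudes and rounding errors by at most $N^{o(1)}$. The tensor products of the exact maps have norm $O(X)^d=N^{o(1)}$.

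The input entries are $N^{O(1)}$, and each coefficient of the middle convolution is a sum of at most $8N$ products. We compute that convolution exactly on the scaled integers. The final error is then at most $N^{O(1)}(2^{-p}+6^{-J})$, where the exponent does not depend on the constants in $p$ and $J$. Taking those constants large makes the error less than $1/2$, so rounding gives the exact result. All integers involved have $O(h)$ bits.

*The stages.*

1. For both vectors and each of the $r$ coefficients in $R$, apply the signs and the maps $U$. The signs are supplied as constant words. This is a general stage of size $O(Nd\log h\cdot h\log^2h)=O(Mh^{1/5})$.
2. Take the $d$-dimensional Fourier transforms over $R$, with the principal $T$th root of unity $y^{2r/T}$. Multiplication by a power of $y$ is a signed permutation. The transforms therefore need $O(rT^dd\log T)=O(Nh)$ additions and subtractions, which we perform modulo $2^v$ with $v=O(h)$ large enough to avoid overflow. Transform half the axes in one stage and the rest in another. Each is an additive stage of size $O(Mh)$ with at least $T^{d/2}$ copies.
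3. Form the $T^d$ products in $R$ by Kronecker substitution and [19]. This is a general stage of size $O(T^d\,rh\log(rh)\log h)=O(Mh^{19/20})$.
4. Take the unnormalized inverse transform, in two additive stages as in step 2.
5. For each of the $r$ coefficients, divide by the power of two $T^d2^{2p}$, apply the maps $V$, round, and restore the signs. This is a general stage of size $O(Mh^{1/5})$.

Every stage has at least $T\ge h^5$ copies and depth $h^{O(1)}$. It reads and writes $O(N)$ words of $\Theta(h)$ bits. This is a staged form with $\beta=1/20$. ∎
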